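# Recurrent plasticity alone learns asymptotically optimal spike codes for high-dimensional diffusions

Claude

*Autonomous unpublished manuscript*

**How few spikes suffice to represent a signal, and can synapses that see only local voltages find such a code? Here we answer both questions for diffusive signals and linear readouts, in the limit of high precision. We study $N$ leaky integrate-and-fire neurons with instantaneous synapses of either sign, trained by the recurrent rule of Brendel et al. with a decreasing learning rate. The feedforward weights are random and never change. An exact energy identity bounds the firing rate of this network from any initial connectivity. For a $d$-dimensional signal with a well-conditioned diffusion covariance $\Sigma$, and for $N\gg d\gg\log N$, the product of squared error and population rate approaches $(\operatorname{tr}\Sigma^{1/2})^2/(2\log(N/d))$. We prove that no causal encoder with $N$ neurons and a linear readout does better to leading order, even if it knows $\Sigma$. For arbitrary positive definite $\Sigma$, and large $N\ge d^2$, the learnt code is optimal up to a universal factor.**

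In a spike coding network, each voltage measures one projection of a shared coding error, and each spike corrects that error [1, 2]. This requires a particular recurrent connectivity. Bourdoukan et al. [3] and Brendel et al. [4] proposed local plasticity rules that produce it, and argued that the resulting code is maximally efficient.

To establish such a claim one must know what the best spike code costs, including codes that no integrate-and-fire network generates. One must also control a learning process in which the weights determine the spikes and the spikes determine the weights. We address both problems. Our starting point is an observation from the speech simulations of [4]: recurrent plasticity alone adapted the network to a new sound almost as well as recurrent and feedforward plasticity together.

Consider a signal $x(t)\in\mathbb R^d$ that obeys
$$dx=(b-\lambda x)\,dt+\Sigma^{1/2}dW. \tag{1}$$
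Here $\lambda>0$, $W$ is a Brownian motion, and $b$ is any causal drift with $\mathbb E|b(t)|^2\le B<\infty$. Neuron $k$ has a unit vector $F_k$ of feedforward weights, the $k$-th row of a matrix $F$. Between spikes, the voltages follow
$$dV=-\lambda V\,dt+F(b\,dt+\Sigma^{1/2}dW).$$
Neuron $k$ fires when $V_k\ge T$. For every neuron $i$, including $k$ itself, we then set
$$\Omega_{ik}\leftarrow\Omega_{ik}-\varepsilon(\beta V_i+\Omega_{ik}),\qquad\text{and then}\qquad V_i\leftarrow V_i+\Omega_{ik}. \tag{2}$$
This is the recurrent rule of [4] with its cost parameter $\mu$ set to zero, so that the threshold alone sets the price of a spike. The spike is delivered with the updated weight. If several neurons are at or above threshold, any one of them fires, and the test is repeated at the same instant.

We take $0<\beta<2$. At the $n$-th spike of the presynaptic neuron, the learning rate is $\varepsilon=1/(1+w_n)$, where
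$$w_n\ge0,\qquad 0\le w_{n+1}-w_n\le1-\beta/2,\qquad w_{n+1}-w_n\to0 .$$
Constant rates are allowed. We call learning *annealed* if $w_n\to\infty$, as for $w_n=\sqrt n$ and $\beta=1$.

What should this network be compared with? A *spike code* consists of any $N$ causally generated spike trains and a readout $\hat x$. The readout decays at rate $\lambda$ and jumps by a decoding vector $D_k$ at each spike of neuron $k$. The encoder may know the signal's statistics, remember its entire past, and randomize. Writing $e=x-\hat x$, and $n(\tau)$ for the total spike count, we measure
$$E=\limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\int_0^\tau|e|^2dt,\qquad R=\limsup_{\tau\to\infty}\frac{\mathbb E\,n(\tau)}\tau .$$

Rapidly changing decoding weights could transmit analog values for free. We therefore require them to be fixed, or causal and *quasi-static*. To define this, let $\omega(t,s)$ be the largest distance between a vector delivered by a spike in $(t,t+s]$ and the corresponding $D_k(t)$. The weights are quasi-static if, for every $s$, $\omega(t,s)\to0$ in probability when $t$ is uniform on $[0,\tau]$ and $\tau\to\infty$. At a finite firing rate, a snapshot of such weights reproduces the readout over a typical window of any fixed length.

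The feedforward weights define a bounding box [5], whose radius is
$$\rho=\sup\{|y|:F_k\cdot y\le1\text{ for all }k\}.$$
If $\rho<\infty$, then $F$ has the left inverse $F^+=(F^\top F)^{-1}F^\top$. We give the network the decoding weights $D=-F^+\Omega$ and the readout $\hat x=x-F^+V$. This $\hat x$ indeed decays at rate $\lambda$ and jumps by $D_k$ at each spike. We write $\Omega_k$ for the $k$-th column of $\Omega$.

**Theorem 1 (learning controls error and rate).** *Let $\rho<\infty$. From any initial voltages and recurrent weights, the network almost surely fires finitely many spikes in each bounded interval. Moreover:*

*(i) The quantity $\sum_{\rm spikes}|\Omega_k+FD_k|^2+\int_0^\infty|V-Fe|^2dt$, with the weights taken as delivered, is bounded by a deterministic constant.*

*(ii) We have $E\le\rho^2T^2$. For every positive definite $d\times d$ matrix $A$, with $a(A)=\max_kF_k^\top AF_k$,*
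$$\beta(2-\beta)\,T^2R\le a(A)\Big(\operatorname{tr}(A^{-1}\Sigma)+2\|A^{-1}\|\rho T\sqrt B\Big). \tag{3}$$

*(iii) If learning is annealed, the decoding weights are quasi-static, so the network generates a spike code.*

All proofs are in the Supplementary Information. They use no averaging approximation or separation of time scales. The key point is that $A$ appears nowhere in the network. Voltages and weights share an energy that every spike lowers, and this holds in all quadratic metrics at once. We may therefore choose the metric afterwards, to suit the signal. The bound is best at $\beta=1$, which we use from now on.

We next ask what any spike code must pay. Let $R^*(E_0)$ be the infimum of $R$ over spike codes with $E\le E_0$, and define the high-precision cost
$$C^*=\liminf_{E_0\to0}E_0R^*(E_0).$$
Let $\sigma_j^2$ be the eigenvalues of $\Sigma$, and put
$$S=\sum_j\sigma_j,\qquad v=\sum_j\sigma_j^2,\qquad p=S^2/v .$$
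The number $p\in[1,d]$ is an effective dimension. Logarithms are natural.

**Theorem 2 (a limit for all spike codes).** *Let $\Sigma$ be positive definite, $N\ge d$, and $\ell=\log(N/p)$. Then*
$$C^*\ge\max\left\{\frac v{81},\ \frac{S^2}{2\big(\ell+2\log(2\ell+7)+2\big)}\right\}. \tag{4}$$
*The same bound holds with $S,v,p$ computed from any nonempty subset of the principal axes.*

Can learning reach this limit? To obtain error at most $E_0$, we set $T=\sqrt{E_0}/\rho$, which requires no knowledge of the signal. Let
$$C_{\rm net}=\limsup_{E_0\to0}E_0R$$
be the cost of the resulting learning network.

For the sharp constant, we consider sequences of problems with $N/d\to\infty$. We call the spectrum *spread* if some subset of the principal axes has values $S',p'$ with
$$S'\sim S,\qquad \log(d/p')=o(\log(N/d)).$$
This holds for bounded condition numbers, and for power laws $\sigma_j=j^{-\alpha}$ with fixed $0\le\alpha<1$. It holds for every spectrum if $\log N/\log d\to\infty$.

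**Theorem 3 (learning reaches the limit).** *There is a universal constant $K$ with the following property. Fix a positive definite $\Sigma$ and $N\ge Kd$. Draw the $F_k$ independently and uniformly from the unit sphere, and use annealed learning with $\beta=1$. With probability at least $1-2/N$ over $F$, the following statements hold for every initial state and every drift $b$.*

*(i) We have*
$$C^*\le C_{\rm net}\le K\frac{\log N}{\log(N/d)}\,C^* .$$
*If $N\ge d^2$, both costs are within a factor $K$ of $v+S^2/\log N$.*

*(ii) If $N/d\to\infty$, $\log N=o(p)$, and the spectrum is spread, then*
$$C_{\rm net}\ \sim\ C^*\ \sim\ \frac{(\operatorname{tr}\Sigma^{1/2})^2}{2\log(N/d)}. \tag{5}$$

*(iii) Suppose in (ii) that the condition number of $\Sigma$ is bounded, and let*
$$D_k^*=\frac{Td}{S}\,\Sigma^{1/2}F_k. \tag{6}$$
*For each $\eta>0$, the long-run fraction of spikes with $|D_k-D_k^*|>\eta|D_k^*|$ tends to zero. The fraction is a ratio of expected counts, and $T\to0$ is taken before the limit in (ii).*

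In the regime of Eq. 5, no feedforward learning rule, neuron model, or centralized design can improve the leading term. The result does not need the error to be extremely small. For $b=0$ and bounded condition number, the same asymptotics hold for $E_0R$ and $E_0R^*(E_0)$ whenever the ratio of $E_0$ to the signal variance $v/2\lambda$ tends to zero, however slowly.

Eq. 5 also says what additional neurons are good for. An ON/OFF pair tracking a single Brownian axis has cost $\sigma_j^2/6$ [6]. Assigning one pair to each principal axis, with the best allocation of spikes, gives $S^2/6$. The learning network saves a further factor $\tfrac13\log(N/d)$ asymptotically, without being told the axes. By Eq. 6 and Theorem 1(i), the synapses that it uses approximate the corresponding columns of $-(Td/S)F\Sigma^{1/2}F^\top$. The recurrent rule thus extracts the square root of the input covariance.

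So far the signals have been rough. The same network also handles smooth signals, for which the squared error falls as $1/R^2$.

**Theorem 4 (smooth signals).** *Let $\Sigma=0$. Let $b$ be a centered stationary Ornstein–Uhlenbeck process with a single correlation time, whose covariance has trace $B$ and condition number at most $\kappa$. Let $N\ge Kd$ and $\log N\le d$. With probability at least $1-1/N$ over $F$, the network of Theorem 3 satisfies*
$$\limsup_{E_0\to0}\frac{R}{R^*(E_0)}\le K\sqrt\kappa .$$
*For bounded $\kappa$, both rates have order $d\sqrt{B/E_0}\,/\log(N/d)$ as $E_0\to0$.*

In summary, we have found the high-precision cost of linearly decoded spikes in these regimes, and shown that a local rule attains it. The rule, and the idea that it drives $\Omega$ towards the form $-FD$, are due to [3, 4]. Theorem 1(i) is a pathwise version of that conclusion. To our knowledge, the rate guarantee and the matching comparison with all spike codes are new.

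Optimal event-based tracking was previously known for scalar Brownian signals [6], and for vector signals when each event carries a real vector [7]. Cuvelier et al. [8] gave bit-rate lower bounds for vector signals, which become vacuous as the timing resolution is refined. Theorem 2 allows exact spike times, because over short windows a linear readout depends on little more than spike counts. Its entropy calculation follows sequential rate-distortion theory [9]. Square roots of covariances are also learnt in rate networks for whitening [10, 11]. Finally, for $\beta=1$ the decoder update is the centroid step of online $k$-means [12], and choosing a metric in hindsight recalls adaptive gradient methods [13].

Our results have several limits. We do not treat transmission delays or Dale's law. We control long-run performance, but prove neither a sharp learning time nor convergence of every individual weight. The corrections to Eq. 5 decay slowly, so it is not a numerical prediction for small circuits. At coarse precision or low redundancy, feedforward learning may well matter, and it may require dendritic error signals [14]. For precise codes in highly redundant networks, the recurrent synapses can do the work alone.

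## References and Notes

1. M. Boerlin, C. K. Machens, S. Denève, *PLoS Comput. Biol.* **9**, e1003258 (2013).
2. S. Denève, C. K. Machens, *Nat. Neurosci.* **19**, 375 (2016).
3. R. Bourdoukan, D. G. T. Barrett, C. K. Machens, S. Denève, *Adv. Neural Inf. Process. Syst.* **25** (2012).
4. W. Brendel, R. Bourdoukan, P. Vertechi, C. K. Machens, S. Denève, arXiv:1703.03777 (2017); *PLoS Comput. Biol.* **16**, e1007692 (2020).
5. N. Calaim, F. A. Dehmelt, P. J. Gonçalves, C. K. Machens, *eLife* **11**, e73276 (2022).
6. N. Guo, V. Kostina, arXiv:1909.01317 (2019).
7. K. Nar, T. Başar, *Proc. 53rd IEEE Conf. Decision and Control* (2014).
8. T. Cuvelier, R. Ogden, T. Tanaka, arXiv:2309.06504 (2023).
9. S. Tatikonda, A. Sahai, S. Mitter, *IEEE Trans. Autom. Control* **49**, 1549 (2004).
10. D. Lipshutz, C. Pehlevan, D. B. Chklovskii, arXiv:2209.10634 (2022).
11. L. R. Duong, D. Lipshutz, D. J. Heeger, D. B. Chklovskii, E. P. Simoncelli, arXiv:2301.11955 (2023).
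12. J. MacQueen, *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1**, 281 (1967).
13. J. Duchi, E. Hazan, Y. Singer, *J. Mach. Learn. Res.* **12**, 2121 (2011).
14. F. A. Mikulasch, L. Rudelt, V. Priesemann, arXiv:2010.12395 (2020).
15. A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, *J. ACM* **36**, 929 (1989).
16. M. Naszódi, *Discrete Comput. Geom.* **61**, 686 (2019).
17. B. Laurent, P. Massart, *Ann. Statist.* **28**, 1302 (2000).

## Supplementary Information

Throughout, "causal" means progressively measurable for a filtration in which the driving noise is a Brownian motion. The choice among simultaneously eligible neurons is causal. Initial states are deterministic, and paths are right-continuous. For a positive semidefinite matrix $G$, we write $|u|_G^2=u^\top Gu$.

### S1. The energy identity

Let $n_k$ be the number of spikes that neuron $k$ has fired, and define
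$$U_G=\beta|V|_G^2+\sum_kw_{n_k+1}|\Omega_k|_G^2 .$$
Consider the $n$-th spike of neuron $k$, and mark values after it with a prime. Eq. 2 is equivalent to
$$-\beta V=\Omega_k'+w_n(\Omega_k'-\Omega_k),\qquad V'=V+\Omega_k' .$$
Substituting the first relation into $\beta(|V'|_G^2-|V|_G^2)=2\beta V^\top G\Omega_k'+\beta|\Omega_k'|_G^2$ gives
$$\beta\big(|V'|_G^2-|V|_G^2\big)=-(2-\beta)|\Omega_k'|_G^2-w_n\big(|\Omega_k'|_G^2-|\Omega_k|_G^2+|\Omega_k'-\Omega_k|_G^2\big).$$
The spike therefore lowers $U_G$ by exactly $\gamma_n|\Omega_k'|_G^2+w_n|\Omega_k'-\Omega_k|_G^2$, where
$$\gamma_n=2-\beta-(w_{n+1}-w_n)\ge1-\beta/2>0,\qquad\gamma_n\to2-\beta .$$
Applying Itô's formula between spikes, we obtain
$$
\begin{aligned}
U_G(\tau)&+\sum_{\text{spikes}\le\tau}\big(\gamma_n|\Omega_k'|_G^2+w_n|\Omega_k'-\Omega_k|_G^2\big)+2\beta\lambda\int_0^\tau|V|_G^2\,dt\\
&=U_G(0)+\beta\tau\operatorname{tr}(F^\top GF\Sigma)+2\beta\int_0^\tau V^\top GF\,(b\,dt+\Sigma^{1/2}dW).
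\end{aligned}\tag{S1}
$$
Here $U_G(0)$ is evaluated before any spike. The identity also holds for the process stopped just after any fixed number of spikes.

### S2. Proof of Theorem 1

**The self-reset.** Column $k$ changes only when neuron $k$ fires, and then $V_k\ge T$. Hence $-\Omega_{kk}'\ge(1-\varepsilon)(-\Omega_{kk})+\varepsilon\beta T$. After the $n$-th spike of this neuron,
$$-\Omega_{kk}\ge\beta T-|\beta T+\Omega_{kk}(0)|\prod_{j\le n}\frac{w_j}{1+w_j}. \tag{S2}$$
The product tends to zero because $w_n=o(n)$.

**No explosion.** Take $G=I$ in Eq. S1 and stop after $m$ spikes. We have
$$2V^\top Fb-2\lambda|V|^2\le|Fb|^2/2\lambda .$$
Localizing the stochastic integral and using Fatou's lemma, we bound the expected sum of $\gamma_n|\Omega_k'|^2$ by a constant times $1+\tau$, uniformly in $m$. By Eq. S2, all but a deterministically bounded number of spikes have $|\Omega_k'|\ge\beta T/2$. Letting $m\to\infty$ gives $\mathbb E\,n(\tau)=O(1+\tau)$. This excludes both infinite cascades and accumulating spike times.

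**Part (i).** Let $\Pi=I-FF^+$, the orthogonal projection that annihilates the range of $F$. Then
$$\Pi V=V-Fe,\qquad \Pi\Omega_k=\Omega_k+FD_k .$$
For $G=\Pi$, the right side of Eq. S1 is the constant $U_\Pi(0)$. This proves (i), and also shows that $|\Pi V|^2\le U_\Pi(0)/\beta$.

**Part (ii).** Once a cascade has ended, all voltages are below threshold. At every time, therefore, $F_k\cdot e\le T+|\Pi V|$ for all $k$, so that
$$|e|\le\rho\,(T+|\Pi V|).$$
Thus $e$ is bounded, and (i) gives $E\le\rho^2T^2$.

Now set $Q=A^{-1}$ and $G=F^{+\top}QF^+$. Then $|\Omega_k|_G=|D_k|_Q$, $F^\top GF=Q$, and $V^\top GF=e^\top Q$. The stochastic integral in Eq. S1 has mean zero, because $e$ is bounded. Bounding the drift term by Cauchy–Schwarz gives
$$\limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\!\sum_{\text{spikes}\le\tau}\!\big(\gamma_n|D_k'|_Q^2+w_n|D_k'-D_k|_Q^2\big)\le\beta\big(\operatorname{tr}Q\Sigma+2\|Q\|\rho T\sqrt B\big). \tag{S3}$$

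For a small tolerance $\eta>0$, call a spike *regular* if $\gamma_n\ge2-\beta-\eta$ and $F_k\cdot D_k'\ge\beta T-\eta$. Since
$$F_k\cdot D_k'=-\Omega_{kk}'+(\Pi\Omega_k')_k,$$
part (i) and Eq. S2 bound the total number of irregular spikes deterministically. For a regular spike, Cauchy–Schwarz gives
$$|D_k'|_Q^2\ge\frac{(F_k\cdot D_k')^2}{F_k^\top AF_k}\ge\frac{(\beta T-\eta)^2}{a(A)} .$$
Inserting this into Eq. S3 and letting $\eta\to0$ proves Eq. 3.

**Part (iii).** Draw $t$ uniformly from $[0,\tau]$. Let $X$ count the spikes in $(t,t+s]$, and let $Y$ be the sum of $w_n|D_k'-D_k|^2$ over these spikes. Both means stay bounded as $\tau\to\infty$, by the rate bound and Eq. S3 with $Q=I$.

Fix $M>0$. Only a bounded number of spikes have $w_n<M$, so the window contains one of them with probability $O(s/\tau)$. Otherwise, Cauchy–Schwarz gives $\omega(t,s)^2\le XY/M$. Since $X$ and $Y$ are tight and $M$ is arbitrary, $\omega(t,s)\to0$ in probability. ∎

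*Fixed weights attain the same bounds.* Given $A$, set $D_k=TAF_k/(F_k^\top AF_k)$, $\Omega=-FD$ and $V(0)=0$, and turn learning off. Each spike lowers $|e|_Q^2$ by at least $T^2/a(A)$. The argument above then gives (ii) with $\beta=1$. Our estimates of $C^*$ therefore also hold if only fixed decoders are admitted.

### S3. Proof of Theorem 2

We write $H$ for entropy and $h$ for differential entropy. Define the increasing function
$$\psi(u)=u\big(1+\log(1+N/u)\big).$$
A nonnegative integer variable of mean $r$ has entropy at most $\log(1+r)+r\log(1+1/r)$, the value for the geometric law. By subadditivity and concavity, a vector of $N$ counts with expected total $u$ has entropy at most $\psi(u)$.

**Lemma 1.** *Let $\Sigma$ be positive definite, and consider a spike code with $E\le E_0$ and $R<\infty$. For $\delta>0$ and an integer $m\ge2$, define $E_1$ by*
$$\sqrt{E_1}=(1+\lambda m\delta)\sqrt{E_0}+m\delta\sqrt B .$$
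*Then*
$$m\,\psi(R\delta)\ge(m-1)\frac{\delta S^2}{2E_1+\delta v}+\frac12\log\det\frac{d\,\delta\,\Sigma}{E_1}. \tag{S4}$$
*This remains true with $R$ replaced by $R_-=\liminf_\tau\mathbb E\,n(\tau)/\tau$.*

*Proof.* Draw $t$ uniformly from $[0,\tau]$, independently of everything else. Expectations include this draw. We let $\tau\to\infty$ along a sequence on which $\mathbb E\,n(\tau+m\delta)/\tau\to R_-$.

*From spike times to counts.* For $1\le i\le m$, put $\xi_i=\Sigma^{1/2}(W(t+i\delta)-W(t))$. Let $c_i$ be the vector of spike counts in $(t+(i-1)\delta,t+i\delta]$. The readout dynamics give
$$e(t+i\delta)=e(t)+\xi_i+\int_t^{t+i\delta}(b-\lambda e)\,du-D(t)\sum_{j\le i}c_j-\zeta_i ,$$
where $|\zeta_i|$ is at most $\omega(t,m\delta)$ times the number of spikes in the window. That number has bounded mean, so $\zeta_i\to0$ in probability.

Fix $\eta>0$. Let $\chi_i$ be the indicator of $|\zeta_i|>\eta$, and define the message $M_i=(c_i,\chi_i)$. Then
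$$H(M_i)\le\psi(R_-\delta)+o(1).$$
Let $\mathcal K_i=(t,D(t),e(t),M_1,\dots,M_i)$. From $\mathcal K_i$ we can compute
$$Y_i=(1-\chi_i)\Big(D(t)\sum_{j\le i}c_j-e(t)\Big).$$
Since $\xi_i$ has a fixed Gaussian law, $\mathbb E[|\xi_i|^2\chi_i]\to0$. Minkowski's inequality now yields, for large $\tau$,
$$\mathbb E|\xi_i-Y_i|^2\le E_2:=(\sqrt{E_1}+2\eta)^2 .$$

*The information that the counts must carry.* We have
$$H(M_i)\ge I(\xi_i;M_i\mid\mathcal K_{i-1})=h(\xi_i\mid\mathcal K_{i-1})-h(\xi_i\mid\mathcal K_i).$$
These differential entropies are finite, because $\xi_i$ is a nondegenerate Gaussian independent of $\mathcal K_0$ and the messages have finite entropy. Summing over $i$ gives
$$\sum_{i\le m}H(M_i)\ge h(\xi_1)-h(\xi_m\mid\mathcal K_m)+\sum_{i<m}\big[h(\xi_{i+1}\mid\mathcal K_i)-h(\xi_i\mid\mathcal K_i)\big].$$
We have $h(\xi_m\mid\mathcal K_m)\le h(\xi_m-Y_m)$, and Gaussians maximize entropy for a given second moment. The first difference is therefore at least $\frac12\log\det(d\delta\Sigma/E_2)$.

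The increment $Z=\xi_{i+1}-\xi_i$ is independent of $(\xi_i,\mathcal K_i)$. The $i$-th bracket therefore equals $I(Z;\xi_{i+1}\mid\mathcal K_i)$. With $X=\xi_i-Y_i$, this is at least $h(Z)-h(Z\mid Z+X)$.

Work in the principal axes, and let $P_j=\mathbb EX_j^2$. The best multiple of $Z_j+X_j$ estimates $Z_j$ with mean squared error $\delta\sigma_j^2P_j/(\delta\sigma_j^2+P_j)$. Using the Gaussian entropy bound again, each bracket is at least
$$\frac12\sum_j\log\Big(1+\frac{\delta\sigma_j^2}{P_j}\Big)\ge\sum_j\frac{\delta\sigma_j^2}{2P_j+\delta\sigma_j^2}\ge\frac{\delta S^2}{2E_2+\delta v}.$$
Here we used $\log(1+u)\ge2u/(2+u)$, and then Cauchy–Schwarz. Letting $\tau\to\infty$ and then $\eta\to0$ proves the lemma. ∎

**The second bound in Eq. 4.** Take any finite $C>C^*$. There are codes with $E\le E_0$ and $R\le C/E_0$ along a sequence $E_0\to0$. Set $\delta=\theta E_0$, with $\theta$ and $m$ fixed. Then $E_1/E_0\to1$, and the last term of Eq. S4 tends to a constant independent of $m$. Dividing by $m$ and letting $m\to\infty$ gives
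$$\psi(\theta C)\ge\frac{\theta S^2}{2+\theta v}.$$
Write $C=S^2/(2L)$ and choose $\theta=2/(vL)$. The inequality becomes
$$\frac{L^2}{L+1}\le1+\log\Big(1+\frac{NL^2}p\Big).$$
Since $N\ge p$, it follows that $L\le\ell+2+\log(1+L^2)$. Using $\log(1+L^2)\le1+L/2$, we first get $L\le2\ell+6$. Substituting back gives $L\le\ell+2+2\log(2\ell+7)$, as required.

**The first bound in Eq. 4.** Use the same codes and a single bin of length $\delta=\theta E_0$. If the bin contains no spike, then
$$\xi_1=e(t+\delta)-e(t)-\int_t^{t+\delta}(b-\lambda e)\,du .$$
This event contributes at most $(4+o(1))E_0$ to $\mathbb E|\xi_1|^2=\delta v$. Its complement has probability at most $\theta C+o(1)$, and $\mathbb E|\xi_1|^4\le3\delta^2v^2$. Cauchy–Schwarz therefore gives
$$\theta v\big(1-\sqrt{3\theta C}\big)\le4 .$$
The choice $\theta=4/(27C)$ yields $C\ge v/81$.

Finally, projecting a spike code onto a subset of the principal axes gives a spike code for the projected signal, with the same rate and no larger error. This proves the last assertion. ∎

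### S4. Random feedforward weights

We need two estimates of a standard kind, for random polytopes [16] and for quadratic forms [17].

**Lemma 2.** *Let $\nu=N/(d+1)$ be sufficiently large, and set $q=6\log(6\nu)/\nu$. Define $z>0$ by $\Pr(g_1>z)=2q$ for a standard normal $g_1$. With probability at least $1-1/N$,*
$$\rho^2\le1+d/z^2 .$$
*Moreover, $z^2\sim2\log(N/d)$ as $N/d\to\infty$.*

*Proof.* Represent $F_k$ as $g/|g|$, with $g$ standard Gaussian, and let $r=z/\sqrt{z^2+d}$. If $g_1>z$ and $\sum_{j>1}g_j^2\le d$, then $g_1/|g|>r$. The two events are independent. The second has probability greater than $1/2$, since the median of a chi-squared law does not exceed its mean. Thus, for every unit vector $y$, the half-space $\{f:f\cdot y>r\}$ has probability greater than $q$.

The $\epsilon$-net theorem [15] concerns a suitably measurable class of sets with VC dimension $k\le N$. It states that $N$ independent samples miss some member of probability greater than $q$ with probability at most $2(6N/k)^k2^{-qN/2}$. Half-spaces have $k=d+1$, so here the failure probability is at most $2(6\nu)^{-(d+1)}\le1/N$.

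Outside this event, every unit vector $y$ has $F_k\cdot y>r$ for some $k$. Hence $\rho\le1/r$. The last assertion follows from the Gaussian tail asymptotic. ∎

**Lemma 3.** *For a fixed positive definite $A$, with probability at least $1-1/N$,*
$$d\,a(A)\le\Big(\sqrt{\operatorname{tr}A}+2\sqrt{\|A\|\log N}\Big)^2 .$$

*Proof.* The variable $|g|^2$ has mean $d$ and is independent of $g/|g|$. For $0<u=2s\|A\|<1$, Jensen's inequality gives
$$\mathbb E\exp(sd\,F_k^\top AF_k)\le\mathbb E\exp(s\,g^\top Ag)=\det(I-2sA)^{-1/2}\le\exp\frac{s\operatorname{tr}A}{1-u}.$$
By Markov's inequality and a union bound,
$$d\,a(A)\le\frac{\operatorname{tr}A}{1-u}+\frac{4\|A\|\log N}{u}$$
with probability at least $1-1/N$. Choose $u$ to minimize the right side. ∎

### S5. Proof of Theorem 3

Choose the metric
$$A^{-1}=\Sigma^{-1/2}+\frac{yS}v\,I,\qquad y=\Big(\frac{4\log N}p\Big)^{1/3}.$$
Then
$$\operatorname{tr}(A^{-1}\Sigma)=(1+y)S,\qquad \operatorname{tr}A\le S,\qquad 4\|A\|\log N\le y^2S .$$
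We work on the event where Lemmas 2 and 3 both hold. There, $a(A)\le(1+y)^2S/d$.

Apply Eq. 3 once with this $A$ and once with the identity matrix. The drift term vanishes as $T\to0$, and $E_0=\rho^2T^2$. Hence
$$C_{\rm net}\le\Big(1+\frac d{z^2}\Big)\min\Big\{v,\ \frac{(1+y)^3S^2}d\Big\}\le v+\frac{(1+y)^3S^2}{z^2}. \tag{S5}$$
Theorem 1 also shows that the network generates a spike code with $E\le E_0$, so $C^*\le C_{\rm net}$.

**Part (i).** For $K$ large enough, $z^2\ge\log(N/d)$. Since $(1+y)^3\le4(1+y^3)$, Eq. S5 gives
$$C_{\rm net}\le17\,\frac{\log N}{\log(N/d)}\Big(v+\frac{S^2}{\log N}\Big).$$
Since $p\ge1$, Theorem 2 bounds $C^*$ below by a universal multiple of $v+S^2/\log N$. If $N\ge d^2$, the ratio of logarithms is at most $2$. Both assertions follow.

**Part (ii).** The assumption $\log N=o(p)$ gives $y\to0$ and $v=o(S^2/\log N)$. Eq. S5 therefore gives the upper bound in Eq. 5. For the lower bound, apply Theorem 2 to the subset in the definition of a spread spectrum. It has $S'\sim S$ and $\log(N/p')\sim\log(N/d)\to\infty$.

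The examples of spread spectra are checked as follows. A condition number at most $\kappa$ gives $p\ge d/\kappa$. If $\log N/\log d\to\infty$, then $p\ge1$ suffices. For a power law, discard the largest $\lfloor\eta d\rfloor$ eigenvalues, with $\eta=1/\log(N/d)$. This leaves $S'\sim S$, and $p'\ge S'(\eta d)^\alpha$, which has order $\eta^\alpha d$.

**Part (iii).** Put $Q=\Sigma^{-1/2}$ and $c=Td/S$. With condition number at most $\kappa$, we have $\Sigma^{1/2}\preceq(1+y\sqrt\kappa)A$. Hence $a(\Sigma^{1/2})\le(1+o(1))S/d$.

Define regular spikes as in S2, with tolerance $T^2$. For such a spike,
$$|D_k'-D_k^*|_Q^2=|D_k'|_Q^2-2c\,F_k\cdot D_k'+c^2F_k^\top\Sigma^{1/2}F_k\le|D_k'|_Q^2-(1-o(1))\,cT .$$
By Eq. S3, the terms $|D_k'|_Q^2$ of regular spikes sum in expectation to at most $(1+o(1))S$ per unit time.

The proof of the second bound in Eq. 4 applies to $R_-$ as well, by Lemma 1. Together with $\rho^2\le(1+o(1))d/(2\log(N/d))$, it gives
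$$R_-\ge(1-o(1))\frac{S^2}{dT^2}=(1-o(1))\frac S{cT}.$$
The terms $|D_k'-D_k^*|_Q^2$ of regular spikes therefore sum in expectation to $o(S)$ per unit time.

A spike with $|D_k'-D_k^*|>\eta|D_k^*|$ contributes at least $\eta^2cT/\kappa$ to this sum. Such regular spikes thus have rate $o(S/cT)=o(R_-)$. Irregular spikes have rate zero. ∎

**Slowly vanishing relative error.** Suppose that $b=0$, the condition number is at most $\kappa$, and $\lambda E_0/v\to0$ along the sequence in (ii). Since $B=0$, the upper bound in Eq. S5 holds for $E_0R$ at every threshold.

For the lower bound, fix a small $\eta>0$ and set $\delta=2\eta E_0/v$ in Lemma 1. For fixed $m$, we have $E_1/E_0\to1$. The last term of Eq. S4 is eventually at least $-\frac12\kappa p\log(\kappa/\eta)$. Choosing $m$ large in terms of $\eta$ and $\kappa$, we find that eventually every spike code with $E\le E_0$ satisfies
$$\psi(R\delta)\ge(1-2\eta)\,\eta p .$$
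For each fixed $u>0$, we have $\psi(up/\log(N/d))\sim up$. Hence eventually
$$E_0R\ge(1-3\eta)\frac{S^2}{2\log(N/d)} .$$
Letting $\eta\to0$ proves the claim made after Theorem 3.

### S6. Proof of Theorem 4

Use Eq. 3 with $A=I$ and $\Sigma=0$, together with Lemma 2 and $\log N\le d$. This gives
$$R\sqrt{E_0}\le2\rho^2\sqrt B\le\frac{4d\sqrt B}{\log(N/d)} .$$

Conversely, suppose that there are spike codes with $E\le E_0$ and $R\le C/\sqrt{E_0}$ along a sequence $E_0\to0$. Draw $t$ as in Lemma 1. Let $s$ be $t$ plus the correlation time of $b$. Given the history up to $t$, the vector $b(s)$ is Gaussian with covariance at least $B/(2\kappa d)$ times the identity.

Consider the bin $(s,s+\delta]$, with $\delta=\theta\sqrt{E_0}$ and $\theta=8\sqrt{\kappa/B}$. The integral of $b-\lambda e$ over this bin differs from $X=\delta\,b(s)$ by $o(\delta)$ in $L^2$.

As in Lemma 1, let the message consist of the counts $c_1$ in this bin and a flag $\chi$. The flag indicates that replacing the delivered weights by $D(t)$ changes their sum by more than $E_0$. Its probability tends to zero as $\tau\to\infty$. The estimate $Y=(1-\chi)D(t)c_1$ then satisfies
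$$\mathbb E|X-Y|^2\le(4+o(1))E_0 .$$
The entropy of the message is at least $h(X\mid t,D(t))-h(X-Y)$. Letting $\tau\to\infty$ and then $E_0\to0$, we obtain
$$\psi(\theta C)\ge\frac d2\log\frac{\theta^2B}{8\kappa}\ge d .$$
Write $\theta C=d/L$. Then $L\le1+\log(N/d)+\log(1+L)$, which implies $L\le2\log(N/d)+3$. Therefore
$$\liminf_{E_0\to0}\sqrt{E_0}\,R^*(E_0)\ge\frac{d\sqrt B}{8\sqrt\kappa\,\big(2\log(N/d)+3\big)} .$$
Comparing this with the upper bound completes the proof. ∎
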